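\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MLE}{\mathrm{MLE}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Agr}{Agr}
\DeclareMathOperator{\Hit}{Hit}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\out}{out}

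\title{Exact Learning Curves for Unsupervised Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldwasser, Gruber, Kalai and Paradise showed that translation without parallel data is possible when two languages merely agree on which texts are nonsense. Their upper bound depends on a translator family only through its size, and their lower bound concerns a specially built family. We ask how accurately a \emph{given} family can be learned, and answer with a formula. The number of samples, the size of the language and the fraction $\alpha$ of nonsense combine into one number $\beta$. The optimal error is the mean disagreement between the true translator and a rival whose weight is discounted by $e^{-\beta\cdot\text{disagreement}}$. This is exact up to a factor $1+o(1)$ in $\beta$ and an additive $o(1)$. It holds for every family and every distribution over it, once the data are large relative to the family's graph dimension. We deduce that maximum likelihood is optimal while texts rarely repeat, and that it can lose a factor $\ln(1/\alpha)$ afterwards because it ignores what is never said. We also obtain the learning curve of word-for-word translation for an arbitrary set of sentences.
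\end{abstract}

\section{Introduction}

Anyone planning to decipher an animal communication system has to decide how much of it to record. Goldwasser, Gruber, Kalai and Paradise \cite{GGKP} made this question precise in their \emph{common nonsense} model of Unsupervised Machine Translation (UMT). A random $\alpha$-fraction of target texts is nonsense, a language model recognizes these texts, and the source speakers never utter anything that translates to one. For a family $\Theta$ of translators, a language of $n$ texts and $m$ samples, they prove that maximum likelihood has error $O\bigl(\log|\Theta|/(\alpha\min(m,n))\bigr)$. They also construct a family for which this is tight.

In an application, however, the family is given. Two families of the same size can behave very differently. One may be learned a piece at a time, while the other yields nothing until a critical amount of data arrives and then yields everything. We ask: \emph{what is the learning curve of a given translator family?}

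\smallskip\noindent
\textbf{Challenges.} The first challenge is that translators overlap. A rival that agrees with the truth on half the texts is tested by only half the data, and the survival of similar rivals is strongly correlated. There is no evident reason for any union bound to be tight.

The second challenge is that all translators consult the same language model. A rival may send $x$ to the true translation of another text $x'$, so that the evidence about $x$ is tied to the evidence about $x'$. A rival that swaps the two translations, for instance, is harder to refute than one that makes two unrelated mistakes. This effect is of leading order once a constant fraction of the language has been heard. In an arbitrary family there is no structure with which to count such cycles.

\subsection{Framework and results}

The true translator is drawn from an arbitrary distribution $\pi$ over $\Theta$, and $\OPT$ denotes the least expected error of any learner. Let $\dist(f,g)$ be the fraction of source texts on which $f$ and $g$ differ. The answer has one ingredient that depends only on the translators and one that depends only on the data.

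\paragraph{Ambiguity profile.} Draw $f\sim\pi$, and then draw a rival $g$ with probability proportional to $\pi(g)e^{-b\dist(f,g)}$. Let $D(b)$ be the expected value of $\dist(f,g)$.

\paragraph{Evidence.} With $p=1-\alpha$ and $H_2$ the binary entropy in nats, let
\[
\beta\defeq n\bigl(H_2(ps)-pH_2(s)\bigr),\qquad\text{where } s=1-e^{-m/(pn)}.
\]
Thus $\beta\approx m\ln\frac1{1-\alpha}$ for $m\ll n$, and $\beta\to nH_2(\alpha)$ as $m\to\infty$.

\begin{theorem}[Theorem \ref{thm:main}, simplified]
Let $d$ be the graph dimension of $\Theta$. If $\alpha\min(m,n)\gg d\ln(2/\alpha)$, then
\[
D\bigl((1+o(1))\beta\bigr)-o(1)\;\le\;\OPT\;\le\;D\bigl((1-o(1))\beta\bigr)+o(1).
\]
\end{theorem}

So the distances between translators determine the entire curve, and the cycles do not matter. Samples, language size and common ground can be traded for each other at rates that are the same for all families. Maximizing over $\pi$ gives the worst-case error (Corollary \ref{cor:minimax}).

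\paragraph{Maximum likelihood.} The Maximum-Likelihood Estimator (MLE) of \cite{GGKP} outputs a translator that maps no sample to nonsense.

\begin{theorem}[Theorem \ref{thm:mle} and Proposition \ref{prop:silence}, simplified]
If $d/\alpha\ll m\ll n$, then the MLE with ties broken according to $\pi$ attains the optimal curve. If $m\gg n$, there are families for which it needs a language at least $\ln(1/\alpha)$ times larger than the optimal learner needs.
\end{theorem}

\paragraph{Comparison to supervised translation.} With $O(d)$ parallel texts, every consistent translator has small error. Suppose now that the language is large. Theorem \ref{thm:mle} then says that the number of monolingual texts needed for error $\eps$ is essentially
\[
\frac{\inf\{b: D(b)\le\eps\}}{\ln\frac{1}{1-\alpha}},
\]
up to an additive term of order $d/\alpha$ at any fixed precision. Hence the formula gives the leading constant whenever UMT costs much more than $1/\alpha$ times the supervised bound. Word-for-word translation is already such a case (Section \ref{sec:examples}).

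\paragraph{Contributions.} To our knowledge, this is the first determination of the learning curve of UMT for general translator families. The closest exact results are for particular symmetric distributions, namely uniformly random vertex matchings \cite{WXY,Du} and uniformly random copies of a graph \cite{LPRZ}. For general structures planted in independent noise, \cite{LPRZ} locate the transitions up to a constant factor. We assume no symmetry, and the noise is shared between texts. The main new step is a lemma showing that one cannot predict whether a text will be uttered without having a short list that contains its translation. It replaces the counting of cycles. Our results concern expected error at a fixed additive precision, and they say nothing about running time.

\paragraph{Organization.} Section \ref{sec:framework} defines the model, Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their limits. The proofs are in Appendices \ref{ap:tools}--\ref{ap:examples}. Appendices \ref{ap:related} and \ref{ap:future} cover related and future work.

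\section{The Framework}\label{sec:framework}

Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. We fix $\alpha\in(0,1/2]$ and write $p=1-\alpha$ and $\lambda=\ln(1/p)\in[\alpha,\ln 2]$.

\paragraph{Translators.} The source texts $\X$ and target texts $\Y$ are finite sets, and $n=|\X|$. The family $\Theta$ is a set of 1--1 maps $\X\to\Y$, and the ground truth is $F\sim\pi$. We write $\Agr(f,g)=\{x: f(x)=g(x)\}$, so that $\dist(f,g)=1-|\Agr(f,g)|/n$. The \emph{graph dimension} \cite{Nat} is the least $d\ge1$ such that, for each $f\in\Theta$, the class $\{\Agr(f,g):g\in\Theta\}$ has VC dimension at most $d$.

\begin{definition}[Common nonsense \cite{GGKP}]
The bits $A_y\sim\mathrm{Bernoulli}(\alpha)$, $y\in\Y$, are independent of each other and of $F$. A target text $y$ is \emph{nonsense} if $A_y=1$. A source text $x$ is \emph{sensible} if $A_{F(x)}=0$, and $\mu$ is uniform on the sensible texts. A learner sees $A$ and $m$ iid samples from $\mu$, and outputs any function $h\colon\X\to\Y$. Its error is $\err(h)=\Pr_{x\sim\mu}[h(x)\ne F(x)]$.\footnote{If no text is sensible, the samples are blank and the error is $0$.}
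\end{definition}

In the notation of \cite[Definition 3.3]{GGKP}, this is the case $P=\Y$ and $T=f_\star(\X)$, where nonsense is the only clue. Seeing $A$ is the same as having their prior $\rho$, which is uniform on $\{y:A_y=0\}$. The minimum defining $\OPT$ is over learners that know $\X,\Theta,\pi$ and $\alpha$.

\paragraph{Learners.} \emph{Posterior sampling} outputs a draw $G$ from the conditional law of $F$ given the data. The $\MLE$ outputs a draw from $\pi$ conditioned on mapping no sample to nonsense. These translators are exactly the maximizers of the likelihood in \cite{GGKP}, so only the tie-breaking rule is ours.

\begin{definition}[Profile and evidence]
Let
\[
\Phi(b)\defeq-\E_{f\sim\pi}\ln\E_{g\sim\pi}\,e^{-b\dist(f,g)},\qquad D(b)\defeq\Phi'(b).
\]
Let $\iota(s)\defeq H_2(ps)-pH_2(s)$ and $\beta\defeq n\,\iota\bigl(1-e^{-m/(pn)}\bigr)$.
\end{definition}

The function $\Phi$ is concave. Its derivative $D$ is the profile from the introduction, so it is nonincreasing with values in $[0,1]$.

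\section{Learning Curves: The Formula and Its Instances}\label{sec:results}

\subsection{Arbitrary families}

\begin{theorem}[Learning curve in the CN model]\label{thm:main}
There is a universal constant $C$ such that the following holds for all $\Theta,\pi$ and $\eta\in(0,1/2]$. If $\alpha\min(m,n)\ge\eta^{-C}d\ln(2/\alpha)$, then
\[
D\bigl((1+\eta)\beta\bigr)-\eta\;\le\;\OPT\;\le\;\E\err(G)\;\le\;D\bigl((1-\eta)\beta\bigr)+\eta .
\]
\end{theorem}

The proof is in Appendix \ref{ap:main}. Neither $|\Theta|$ nor $|\Y|$ appears in the hypothesis. Nor does $\pi$, so the minimax theorem for finite games gives the worst case at once.

\begin{corollary}\label{cor:minimax}
Under the same hypothesis, the minimum over randomized learners of $\max_{f\in\Theta}\E[\err\mid F=f]$ lies between $\sup_\pi D_\pi((1+\eta)\beta)-\eta$ and $\sup_\pi D_\pi((1-\eta)\beta)+\eta$.
\end{corollary}

The exponent $C$ in our proof is large. When texts rarely repeat, a shorter argument (Appendix \ref{ap:mle}) gives a better rate and applies to the MLE.

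\begin{theorem}[Optimality of the MLE]\label{thm:mle}
There is a universal constant $C$ such that the following holds for all $\Theta,\pi$ and $\eta\in(0,1/2]$. If $\alpha m\ge C\eta^{-5}d$ and $m\le\eta^2n/C$, then
\[
D\bigl((1+\eta)\lambda m\bigr)-\eta\;\le\;\OPT\;\le\;\E\err(\MLE)\;\le\;D\bigl((1-\eta)\lambda m\bigr)+\eta .
\]
\end{theorem}

\subsection{Two examples}\label{sec:examples}

\paragraph{Word-for-word translators.} Let $\X$ be any finite set of sentences, using $v$ distinct words in total. Let $\pi$ be uniform over the injections of these words into a target vocabulary of size $v'\ge v$, applied word by word. For a set $\U$ of source words, let $\out(\U)$ be the fraction of sentences that contain a word outside $\U$. Let $\U_b$ be any minimizer of
\[
|\U|\ln v'+b\cdot\out(\U).
\]

\begin{corollary}\label{cor:words}
For a universal $C$ and all $\eta\in(0,1/2]$, if $\alpha\min(m,n)\ge\eta^{-C}v\ln(2/\alpha)$ then
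\[
\out\bigl(\U_{(1+\eta)\beta}\bigr)-\eta\le\OPT\le\out\bigl(\U_{(1-\eta)\beta}\bigr)+\eta .
\]
\end{corollary}

In effect, each dictionary entry costs $\ln v'$, each fully covered sentence pays $\beta/n$, and the error is that of the most profitable dictionary. For example, fix $\alpha$ and $k\ge2$, let $v'=v\to\infty$, and let $\X$ contain all sentences of length $k$. The objective is then concave in $|\U|$, so the error drops from $1-o(1)$ to $o(1)$ at $m=(1+o(1))\,v\ln v/\lambda$. By contrast, $O(v)$ parallel texts suffice for any fixed error.

\paragraph{The value of silence.} A text that is never heard in a long recording probably means nonsense. The MLE makes no use of this.

\begin{proposition}\label{prop:silence}
Let the translators have pairwise disjoint images and let $\pi$ be uniform. Fix $\alpha$, and let $n\to\infty$ with $m/n\to\infty$ and $\frac1n\ln|\Theta|\to c$. Then $\OPT\to0$ if $c<H_2(\alpha)$, and $\OPT\to1$ if $c>H_2(\alpha)$. If $c>p\lambda$, then the expected error of the MLE tends to $1$, with either random or lexicographic tie-breaking.
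\end{proposition}

The ratio of the two thresholds is $H_2(\alpha)/(p\lambda)\ge1+\ln(1/\alpha)$. Both results are proved in Appendix \ref{ap:examples}.

\section{Discussion}\label{sec:discussion}

The definition of $D$ treats a rival at distance $z$ as surviving with probability $e^{-\beta z}$, and ignores all correlations. We have shown that this calculation gives the truth whenever the graph dimension is small. Two examples explain the role of that hypothesis.

\paragraph{Some hypothesis is necessary.} Let $\alpha=1/2$ and split $\X$ into pairs. A translator chooses one of two options for each pair, uniformly and independently, and different pairs use different target texts. In one family the two options use four distinct target texts. In another they are the two orderings of the same two target texts. The families have the same distances, and $d=n/2$. As $m\to\infty$ the learner sees exactly which source texts are sensible. The pair containing a given sensible text stays ambiguous with probability $1/4$ in the first family and $1/2$ in the second. For large $n$ the optimal errors therefore approach $1/8$ and $1/4$, and no formula in terms of distances covers both.

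\paragraph{The optimal supervised sample size cannot replace $d$.} We adapt an example of \cite{DSBS}. For $B\subseteq\X$, let $f_B(x)=(x,*)$ if $x\in B$ and $f_B(x)=(x,B)$ otherwise, and let $\pi$ be uniform. A supervised learner needs only $O(1/\eps)$ texts for error $\eps$, since it can output $f_\X$ until a label reveals $B$. Distinct $f_B$ and $f_{B'}$ agree exactly on $B\cap B'$, so $D(b)\to3/4$ for fixed $b$ as $n\to\infty$. Yet $f_\X$ has error about $1/2$ with no data at all.

\appendix

\section{Hints, Lists and Information}\label{ap:tools}

\paragraph{Two standard facts.} Let $\mathcal C$ be a class of subsets of $\X$ with VC dimension at most $d$.
\begin{itemize}
\item[(V1)] Let $z_1,z_2,\dots$ be finitely many independent random elements of $\X\cup\{\bot\}$, of which $k$ differ from $\bot$ in expectation. Then $\E\max_{C\in\mathcal C}\bigl|\sum_i(\one_{z_i\in C}-\Pr[z_i\in C])\bigr|=O(\sqrt{dk})$. This is symmetrization followed by Dudley's bound \cite[Section 8.3]{Ver}.
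\item[(V2)] For $\eps\le1/2$ there are $\exp(O(d\ln\frac1\eps))$ sets such that each member of $\mathcal C$ differs from one of them in at most $\eps n$ texts \cite{Hau}.
\end{itemize}

Let $K\sim\mathrm{Bin}(n,p)$ be the number of sensible texts. Then $K\err(g)$ counts the sensible texts outside $\Agr(F,g)$. By (V1) and $\E|K-pn|\le\sqrt n$,
\begin{equation}\label{eq:errdist}
\E\max_{g\in\Theta}|\err(g)-\dist(F,g)|=O\bigl(\sqrt{d/n}\bigr).
\end{equation}

\paragraph{The independent model.} In the independent model with parameter $s$, the learner sees $A$ and the bits $W_x=(1-A_{F(x)})B_x$, where the $B_x$ are fresh $\mathrm{Bernoulli}(s)$ bits. We say that $x$ is \emph{heard} if $W_x=1$. Note that $I(A_{F(x)};W_x)=\iota(s)$, which we abbreviate to $\iota$.

The outcome $W_x=1$ contributes $ps\lambda$ to this information. The outcome $W_x=0$ contributes at most $\alpha ps^2/(1-ps)$, by bounding KL divergence by $\chi^2$. Hence
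\begin{equation}\label{eq:iota}
\iota(s)\ge ps\lambda,\qquad\text{and}\qquad \iota(s)\le ps\lambda(1+2s)\quad\text{for }s\le1/2 .
\end{equation}
Also $t\mapsto\iota(1-e^{-t})$ is increasing and concave, since its derivative is $w\ln(1+\alpha/w)$ at $w=pe^{-t}$.

Extend the sample to an infinite sequence. Given $(F,A)$, its first $\mathrm{Poisson}(tK)$ entries contain each sensible text an independent $\mathrm{Poisson}(t)$ number of times. The set of texts that appear therefore follows the independent model with $s=1-e^{-t}$, and their order and multiplicities can be simulated from that set. For $\theta\in(0,1)$, let $N_-\le N_+$ be such Poisson sample sizes for $t=(1\mp\theta)m/(pn)$. Their means are $(1\mp\theta)m$ and their variances are $O(m+m^2/n)$. By Chebyshev's inequality,
\begin{equation}\label{eq:poisson}
\Pr[N_-\le m\le N_+]\ge1-O\bigl(1/(\theta^2\min(m,n))\bigr).
\end{equation}

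\paragraph{Hints and noise.} A \emph{hint} is a triple $(x,\sigma,\sigma(F(x)))$, where $x\in\X$ and $\sigma\colon\Y\to\{0,1\}$ are fresh and uniformly random. A hint adds at most $\ln2$ to the information about $F$.

Given $\delta\in(0,1/2]$, let $A^{(0)}=A$. Obtain $A^{(\ell+1)}$ from $A^{(\ell)}$ by redrawing each bit from $\mathrm{Bernoulli}(\alpha)$ with probability $\delta$, independently. Let $u_1,\dots,u_n$ be a uniformly random ordering of $\X$, and define
\[
\Dat(\ell,j,k)\defeq\bigl(A^{(\ell)},\ u_1,\dots,u_j,\ W_{u_1},\dots,W_{u_j},\ k\text{ hints}\bigr),\qquad J(\ell,j,k)\defeq I\bigl(F;\Dat(\ell,j,k)\bigr).
\]
By data processing, $J$ is nonincreasing in $\ell$. This appendix proves the following upper bounds.

\begin{lemma}\label{lem:upper}
Let $\eps\in(0,1/2]$ and $L\ge1$.
\begin{enumerate}
\item[(a)] $J(0,j,0)\le\Phi(j\iota)+O\bigl(d+\sqrt{dj\iota}\bigr)$.
\item[(b)] Suppose that lists $\Lambda_x\subseteq\Y$ of size at most $L$ are computed from $\Dat(\ell,j,k)$, and let $e=\Pr[F(x)\notin\Lambda_x]$ for a fresh uniform $x\in\X$. Then
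\[
J(\ell,j,k+k')-J(\ell,j,k)\le k'\ln2\,\bigl(e+O(\eps)\bigr)+O\bigl(d\eps^{-2}\ln(L/\eps)\bigr).
\]
\item[(c)] For every $\hat h\colon\X\to\Y$ computed from $(A,W)$,
\[
J(0,n,k)-J(0,n,0)\le k\ln2\,\bigl(\E\err(\hat h)+O(\eps+\sqrt{d/n})\bigr)+O\bigl(d\eps^{-2}\ln(1/\eps)\bigr).
\]
\end{enumerate}
\end{lemma}

The proof needs three smaller lemmas. Let $\omega(\eps)=\eps\ln(e/\eps)$, which is concave and increasing on $[0,1]$, with $\omega(0)=0$, $\omega(1)=1$ and $\omega(\eps)\le2\sqrt\eps$.

\begin{lemma}\label{lem:noise}
Let $Z,W$ be finite random variables. Let $Z'$ equal $Z$ with probability $1-\eps$, and otherwise be an independent copy of $Z$. Then $I(Z';W)\ge(1-\omega(\eps))\,I(Z;W)$.
\end{lemma}
\begin{proof}
Let $1+v$ be the density of $(Z,W)$ with respect to the product of its marginals. Put $q=1-\eps$ and $\phi(w)=w\ln w-w+1$. Under the product law, $I(Z;W)=\E\phi(1+v)$ and $I(Z';W)=\E\phi(1+qv)$. By Taylor's formula,
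\[
\phi(1+qv)=v^2\int_0^1\frac{(q-t)_+}{1-t}\cdot\frac{1-t}{1+tv}\,dt .
\]
Both factors are nonincreasing in $t$, because $v\ge-1$. Chebyshev's integral inequality gives $\phi(1+qv)\ge\phi(1+v)\int_0^q\frac{q-t}{1-t}dt=(1-\omega(\eps))\,\phi(1+v)$.
\end{proof}

Call a pair $(h,C)$ with $h\in\Theta$ an \emph{$\eps'$-sketch} of $f$ if the set $C$ differs from $\Agr(f,h)$ in at most $\eps'n$ texts. Given a sketch, data are informative only where $h$ is wrong.

\begin{lemma}\label{lem:sketch}
Suppose that a random variable $R$ determines an $\eps'$-sketch $(h,C)$ of $F$, and let $\gamma=\E\dist(F,h)+3\sqrt{\eps'}$. Then $I(F;k\text{ fresh hints}\mid R)\le\gamma k\ln2$. If $(F,R)$ is independent of $(A,B,u)$, then also $I(F;\Dat(0,j,0)\mid R)\le\gamma j\iota$.
\end{lemma}
\begin{proof}
We prove the second claim. The $W_x$ are independent given $(F,R,A)$, so the information is at most $\frac jn\sum_xI(F;W_x\mid R,A)$. Let $\eps_x=\Pr[F(x)\ne h(x)\mid R]$. Applying Lemma \ref{lem:noise} given $R$,
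\[
I(F;W_x\mid R,A)=\iota-I(W_x;A\mid R)\le\iota-I(W_x;A_{h(x)}\mid R)\le\iota\,\E\,\omega(\eps_x).
\]
For uniform $x$, Jensen's inequality gives $\E\,\omega(\eps_x)\le\Pr[x\notin C]+\omega\bigl(\Pr[x\in C,\ F(x)\ne h(x)]\bigr)\le\gamma$. The first claim has the same proof, with $\sigma$, $\sigma(F(x))$ and $\ln2$ in place of $A$, $W_x$ and $\iota$.
\end{proof}

Next, a little advice turns lists into a sketch.

\begin{lemma}\label{lem:advice}
Fix lists $\Lambda_x$ of size at most $L$, and let $\Hit(f)=\{x:f(x)\in\Lambda_x\}$. Let $f\in\Theta$ be random with any law, and let $\eps,\eps'\in(0,1/2]$. There is a map that sends each $f$ to an $\eps'$-sketch $(h,C)$ of $f$, takes at most $\exp\bigl(O(d\eps^{-2}\ln(L/\eps'))\bigr)$ values, and satisfies
\[
\E|\Hit(f)\setminus\Agr(f,h)|\le\eps\,\E|\Hit(f)|+\eps'n .
\]
\end{lemma}
\begin{proof}
Let $k=\lceil cd/\eps^2\rceil$ for a large constant $c$, and draw $M=\lceil2k/\eps'\rceil$ iid uniform texts. Record the positions of the first $k$ of them that lie in $\Hit(f)$, or of all such texts if there are fewer. Record also the values of $f$ there. There are at most $(eML/k)^k$ possible records. Let $h$ be the first member of $\Theta$ that takes the recorded values.

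If $|\Hit(f)|\le\eps'n$, there is nothing to prove for this $f$. Otherwise $k$ texts are recorded, except with probability $e^{-k/4}\le\eps/2$. In that case they are iid uniform in $\Hit(f)$, and all of them lie in $\Agr(f,h)$. By (V1), the expected fraction of $\Hit(f)$ outside $\Agr(f,h)$ is then $O(\sqrt{d/k})\le\eps/2$. Average over $f$ and fix the best choice of the $M$ texts. Finally, choose $C$ by (V2) for the class $\{\Agr(h,g):g\in\Theta\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
(a) Let $b=j\iota$. Draw $h$ with probability proportional to $\pi(h)e^{-b\dist(F,h)}$. Then $I(F;h)$ is at most the expected KL divergence of this law from $\pi$, which equals $\Phi(b)-b\,\E\dist(F,h)$. Complete $h$ to an $\eps'$-sketch using (V2). By Lemma \ref{lem:sketch},
\[
J(0,j,0)\le I(F;h)+H(C\mid h)+I(F;\Dat(0,j,0)\mid h,C)\le\Phi(b)+O(d\ln\tfrac1{\eps'})+3b\sqrt{\eps'} .
\]
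Take $\eps'=\min(1/2,d/b)$.

(b) Write $\Dat=\Dat(\ell,j,k)$. Apply Lemma \ref{lem:advice} with $\eps'=\eps^2$ to the law of $F$ given $\Dat$. This gives $\E\dist(F,h)\le e+2\eps$. The information in the new hints is at most $H(h,C\mid\Dat)+I(F;\text{new hints}\mid\Dat,h,C)$, and Lemma \ref{lem:sketch} bounds the second term.

(c) Repeat (b) with the lists $\{\hat h(x)\}$. In expectation, at most $2\eps n$ texts are translated correctly by $\hat h$ and incorrectly by $h$. Hence $\E\err(h)\le\E\err(\hat h)+O(\eps+n^{-1/2})$, and \eqref{eq:errdist} converts $\err(h)$ to $\dist(F,h)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mle}}\label{ap:mle}

The theorem follows from Lemma \ref{lem:upper} and a first-moment estimate. In the independent model with $k$ hints, let $\V$ be the set of translators that map no heard text to nonsense and agree with all the hints. The posterior is supported on $\V$, so its KL divergence from $\pi$ is at least $-\ln\pi(\V)$. Therefore
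\begin{equation}\label{eq:version}
J(0,n,k)\ge-\E\ln\pi(\V).
\end{equation}

\begin{lemma}\label{lem:first}
Let $\beta_0=nps\lambda$. For every $b\ge0$,
\[
\E\ln\sum_{g\in\V}\pi(g)e^{b\dist(F,g)}\le-\Phi(\beta_0+k\ln2-b)+O\Bigl(\sqrt{d(\beta_0+k)}+s\beta_0\Bigr).
\]
In particular, taking $s=b=0$ in \eqref{eq:version}, $I(F;k\text{ hints})\ge\Phi(k\ln2)-O(\sqrt{dk})$.
\end{lemma}
\begin{proof}
Condition on $F$, on the set $S$ of heard texts, and on the texts used in the hints. The bits $A_y$ remain independent, and $\Pr[A_y=0]\le p$ for $y\notin F(S)$. Let $\Delta_g=\X\setminus\Agr(F,g)$. Let $k_g$ count the hints whose text lies in $\Delta_g$, and let $c_g$ count the $x\in S\cap\Delta_g$ with $g(x)\in F(S)$. The conditional probability that $g\in\V$ is at most
\[
p^{|S\cap\Delta_g|-c_g}\,2^{-k_g}\le\exp\bigl(-(\beta_0+k\ln2)\dist(F,g)+\lambda c_g+\Xi\bigr).
\]
Here $\Xi$ is the largest deviation, over $g$, of $\lambda|S\cap\Delta_g|+k_g\ln2$ from its mean given $F$. Given $F$, each text lies in $S$ independently with probability $ps$. So (V1) gives $\E\,\Xi=O(\sqrt{d(\beta_0+k)})$.

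Draw an arc $x\to x'$ whenever $x\ne x'$ and $g(x)=F(x')$. Then $c_g$ counts the arcs with both ends in $S$. The arcs form disjoint paths and cycles, so they split into three matchings, as in \cite[Proposition C.2]{GGKP}. Within a matching the events are independent. H\"older's inequality therefore gives
\[
\E[e^{\lambda c_g}\mid F]\le\bigl(1+(ps)^2(e^{3\lambda}-1)\bigr)^{n/3}=e^{O(s\beta_0)}.
\]
Apply Jensen's inequality under the conditioning above, take $\Xi$ out of the logarithm, and apply Jensen's inequality again given $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Let $\eps=c\eta$ and $\theta=c\eta^2$ for a small constant $c$. If $C$ is large in terms of $c$, then
\[
m/n\le\theta,\qquad\sqrt{d/(\alpha m)}\le\theta,\qquad1/(\theta^2m)\le\eps,\qquad d\eps^{-2}\ln(1/\eps)\le\theta\lambda m .
\]
Consider the independent models given by $N_-$ and $N_+$. In both, $\beta_0$ and $n\iota$ equal $(1+O(\theta))\lambda m$ by \eqref{eq:iota}. For $k=O(\lambda m)$, the error terms of Lemmas \ref{lem:upper}(a) and \ref{lem:first} are $O(\theta\lambda m)$. Recall that $\Phi$ is concave and $1$-Lipschitz.

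\emph{Lower bound.} Work in the model given by $N_+$. By \eqref{eq:poisson} it has a learner $\hat h$ with expected error at most $\OPT+O(\eps)$, which we may take to be deterministic. Let $k=\lfloor\eta\lambda m/\ln2\rfloor$. By \eqref{eq:version} and Lemmas \ref{lem:first} and \ref{lem:upper}(a),
\[
J(0,n,k)-J(0,n,0)\ge\Phi(\lambda m+k\ln2)-\Phi(\lambda m)-O(\theta\lambda m)\ge k\ln2\,\bigl(D((1+\eta)\lambda m)-O(\eps)\bigr).
\]
Comparing with Lemma \ref{lem:upper}(c) gives $\OPT\ge D((1+\eta)\lambda m)-O(\eps)$.

\emph{Upper bound.} Let $\V_-\supseteq\V_+$ be the sets of translators consistent with the first $N_-$ and $N_+$ samples, and let $b=\eta\lambda m$. Suppose $N_-\le m\le N_+$. Then the MLE is drawn from $\pi$ conditioned on a set between $\V_+$ and $\V_-$. By Jensen's inequality, the mean of $b\dist(F,\MLE)$ over this draw is at most
\[
\ln\sum_{g\in\V_-}\pi(g)e^{b\dist(F,g)}-\ln\pi(\V_+).
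\]
This quantity is always nonnegative. By Lemma \ref{lem:first}, \eqref{eq:version} and Lemma \ref{lem:upper}(a), its expectation is at most
\[
\Phi(\lambda m)-\Phi(\lambda m-b)+O(\theta\lambda m)\le b\,\bigl(D((1-\eta)\lambda m)+O(\eps)\bigr).
\]
With \eqref{eq:poisson} and \eqref{eq:errdist}, we get $\E\err(\MLE)\le D((1-\eta)\lambda m)+O(\eps)$. Choose $c$ so that both $O(\eps)$ terms are at most $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\subsection{Proof overview}

When $m$ is comparable to $n$, the cycle term $s\beta_0$ in Lemma \ref{lem:first} is as large as the main term. Hints have no such term, because each hint has its own random function. We therefore start from hints and gradually replace them with real data.

Both kinds of data are priced by the same quantity, the probability $e$ that a short list misses the true translation. Lemma \ref{lem:upper}(b) says that a hint is worth at most about $e\ln2$. Lemma \ref{lem:list} says that a real text is worth at least about $e\iota$. The exchange therefore loses almost no information (Lemma \ref{lem:hybrid}), and comparing slopes shows that $e$ is about $D(\beta)$. Finally, Lemma \ref{lem:collapse} shows that a little more data reduces a short list to a single translation.

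\subsection{The full proof}

Let $L\defeq1/(\delta^5\alpha p)$. A list computed from $A^{(\ell)}$ and other data is \emph{blind} if, for each $y$, changing only the bit $A^{(\ell)}_y$ never changes whether $y$ is listed. For $j\ge1$, let $e(\ell,j,k)$ be the least value of $\Pr[F(u_j)\notin\Lambda]$ over blind lists $\Lambda$ of size at most $L$ computed from $\Dat(\ell,j-1,k)$ and $u_j$. Since the ordering is exchangeable, $e(\ell,j,k)$ is nonincreasing in $j$.

\begin{lemma}[No prediction without a short list]\label{lem:list}
If $s>0$, $j\ge1$ and $1\le\ell\le1/\delta$, then
\[
J(\ell,j,k)-J(\ell,j-1,k)\ge\iota\cdot\bigl(e(\ell-1,j,k)-3\sqrt{\ell\delta}\bigr).
\]
\end{lemma}
\begin{proof}
Write $x=u_j$, $Z=A_{F(x)}$, $A'=A^{(\ell-1)}$ and $A''=A^{(\ell)}$. Let $E$ consist of $u_1,\dots,u_j$, the bits $W_{u_1},\dots,W_{u_{j-1}}$ and the hints. The left-hand side equals
\[
I(F;W_x\mid A'',E)=I(W_x;F,A'',E)-I(W_x;A'',E).
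\]
The first term is at least $I(W_x;A''_{F(x)})\ge(1-2\sqrt{\ell\delta})\iota$, by Lemma \ref{lem:noise}. So it suffices to compute from $(A',E)$ a blind list $\Lambda$ of size at most $L$ such that
\begin{equation}\label{eq:goal}
I(W_x;A'',E)\le\iota\cdot\bigl(\Pr[F(x)\in\Lambda]+\delta\bigr).
\end{equation}

Let $a=\E[Z\mid A'',E]$ and $\psi(a)=\kl\bigl(s(1-a)\,\|\,sp\bigr)$, where $\kl$ is the binary KL divergence. Then $I(W_x;A'',E)=\E\psi(a)$. The function $\psi$ is convex and nonnegative, with $\psi(\alpha)=0$ and $\E\psi(Z)=\alpha\psi(1)+p\psi(0)=\iota$.

Since $F$ is 1--1, no part of $E$ involves $Z$. Thus $\E[Z\mid F,A'',E]=qA''_{F(x)}+(1-q)\alpha$ with $q=(1-\delta)^\ell$, and so $\delta\alpha\le a\le1-\delta p$. By convexity, $-\psi(0)/a\le\psi'(a)\le\psi(1)/(1-a)$. It follows that
\[
\chi(A'',E)\defeq\frac{\delta\alpha p}{\iota}\,\psi'(a)\in[-1,1].
\]

\emph{The list.} Let $\bar\chi(A',E)$ be the average of $\chi$ over the noise that turns $A'$ into $A''$. Let $\partial_y\bar\chi$ be its value at $A'_y=1$ minus its value at $A'_y=0$. Given $(A',E)$, the bits $A''_y$ are independent with variances $v_y\ge\delta\alpha p$, and
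\[
\partial_y\bar\chi=(1-\delta)\,\mathrm{Cov}(\chi,A''_y)/v_y .
\]
Bessel's inequality gives $\sum_y\mathrm{Cov}(\chi,A''_y)^2/v_y\le1$. Hence $\sum_y(\partial_y\bar\chi)^2\le1/(\delta\alpha p)$, and
\[
\Lambda\defeq\{y:|\partial_y\bar\chi|>\delta^2\}
\]
has size at most $L$. It is blind because $\partial_y\bar\chi$ does not depend on $A'_y$.

\emph{Proof of \eqref{eq:goal}.} Let $V=(F,E,(A'_y)_{y\ne F(x)})$. The pair $(Z,A'_{F(x)})$ is independent of $V$. By blindness, $V$ determines the event $\Lst=\{F(x)\in\Lambda\}$. By the definition of $a$,
\[
\E\psi(a)=\E\bigl[\psi(a)+\psi'(a)(Z-a)\bigr].
\]
The tangent to $\psi$ at $a$ lies below $\psi$ at both $Z$ and $\alpha$. So the integrand is at most $\psi(Z)$, and it is also at most $\psi'(a)(Z-\alpha)$. Use the first bound on $\Lst$ and the second off $\Lst$, and then average over the last round of noise:
\[
\E\psi(a)\le\iota\Pr[\Lst]+\frac{\iota}{\delta\alpha p}\,\E\bigl[\bar\chi\cdot(Z-\alpha)\,\one_{\Lst^c}\bigr].
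\]
Finally, $\E[\bar\chi\cdot(Z-\alpha)\mid V]=\partial_{F(x)}\bar\chi\cdot\mathrm{Cov}(A'_{F(x)},Z)$, which is at most $\delta^2\alpha p$ off $\Lst$.
\end{proof}

\begin{lemma}[Exchanging hints for texts]\label{lem:hybrid}
Let $r\ge2$ be an integer and $\delta=r^{-3}$, and suppose $n\iota\ge dr^5\ln(r/\alpha)$. Then for $n/2\le j\le n$ and $0\le k\le n\iota$,
\[
J(2,j,k)\ge\Phi(j\iota+k\ln2)-O(n\iota/r).
\]
\end{lemma}
\begin{proof}
We make $R=r^2$ exchanges, each of nominal value $b=j\iota/R$. By hypothesis, $b\ge\frac12dr^3\ln(r/\alpha)$. Let $k'=\lceil b/\ln2\rceil$. For $0\le i\le R$ and $1\le\ell\le r+1$, put
\[
j_i=\lfloor ij/R\rfloor,\qquad k_{i,\ell}=k+(R+r+1-i-\ell)k' .
\]
For $i\ge1$ let $e_{i,\ell}=e(\ell,j_i,k_{i,\ell})$. Note that $k_{i-1,\ell}=k_{i,\ell-1}=k_{i,\ell}+k'$.

Let $i\ge1$ and $\ell\ge2$. Lemma \ref{lem:list} and the monotonicity of $e$ in $j$ give
\[
J(\ell,j_i,k_{i-1,\ell})-J(\ell,j_{i-1},k_{i-1,\ell})\ge b\,e_{i,\ell-1}-O(b/r).
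\]
Next, we compute a list for every $x\in\X$ from $\Dat(\ell,j_i,k_{i,\ell})$. Apply the optimal list rule to the first $j_i-1$ revealed texts other than $x$, followed by $x$. For uniform $x$ this is a uniform tuple of distinct texts, so the list misses with probability $e_{i,\ell}$. Lemma \ref{lem:upper}(b) with $\eps=1/r$ now gives
\[
J(\ell,j_i,k_{i-1,\ell})-J(\ell,j_i,k_{i,\ell})\le b\,e_{i,\ell}+O(b/r),
\]
because $dr^2\ln(Lr)=O(b/r)$. Subtract the two inequalities and sum over $i$:
\[
J(\ell,j,k_{R,\ell})\ge J(\ell,0,k_{0,\ell})-b\sum_{i=1}^R(e_{i,\ell}-e_{i,\ell-1})-O(n\iota/r).
\]
Summed over $\ell=2,\dots,r+1$, the sums on the right telescope to at most $R$. So for some $\ell$ the middle term costs at most $bR/r\le n\iota/r$. Fix this $\ell$.

Since $k+Rk'\le k_{0,\ell}=O(n\iota)$, the last claim of Lemma \ref{lem:first} gives $J(\ell,0,k_{0,\ell})\ge\Phi(j\iota+k\ln2)-O(\sqrt{dn\iota})$. Since $k_{R,\ell}\le k+rk'$, we have $J(\ell,j,k_{R,\ell})\le J(2,j,k)+rk'\ln2$. Both $\sqrt{dn\iota}$ and $rk'$ are $O(n\iota/r)$.
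\end{proof}

The last lemma uses a standard property of posterior sampling. Suppose $G$ is drawn from the posterior given some data that include $x$, and let $q$ be the posterior law of $F(x)$. Then
\begin{equation}\label{eq:brier}
\Pr[G(x)\ne F(x)]=1-\E\|q\|_2^2=\min_{\hat q}\E\|\one_{F(x)}-\hat q\|_2^2,
\end{equation}
where $\hat q$ ranges over probability vectors computed from the data. This is a Bayes risk for a loss bounded by $2$. So it cannot increase when data are added, and it is $O(1)$-Lipschitz in total variation.

\begin{lemma}[Lists collapse]\label{lem:collapse}
Let $\X'\subseteq\X$ have size $n'\ge\delta n$, and write $\tilde A=A^{(1)}$. Let $(E,N)$ be finite random variables whose law given $(F,A,\tilde A)$ depends only on $(A_{F(x)})_{x\notin\X'}$. For $x\in\X'$, let $\Lambda_x$ be a blind list of size at most $L$ computed from $(\tilde A,E,N)$. Let $W'=(W'_x)_{x\in\X'}$ be fresh observations from the independent model with parameter $s'$. Suppose that
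\[
H(N)+d\delta^{-10}\ln\tfrac1{\alpha\delta}\le c\,\delta^{10}\alpha s'n'
\]
for a small universal constant $c$. If $G$ is drawn from the posterior given $(\tilde A,E,W')$ and $x$ is uniform in $\X'$, then
\[
\Pr[G(x)\ne F(x)]\le\Pr[F(x)\notin\Lambda_x]+O(\sqrt\delta).
\]
\end{lemma}
\begin{proof}
Order $\X'$ at random. Let $\mathcal G$ consist of $\tilde A$, $E$, the ordering, $x$, and the bits of $W'$ that precede $x$. By \eqref{eq:brier} we may assume that $G$ is drawn from the posterior given only $\mathcal G$. Write $Z=\tilde A_{F(x)}$, $a=\E[Z\mid\mathcal G]$ and $\Lst=\{F(x)\in\Lambda_x\}$. Let $p_0=p$, $p_1=\alpha$ and $\eps=\delta^5$.

\emph{Step 1: with advice, $Z$ is predictable on $\Lst$.} For $z\in\{0,1\}$, apply Lemma \ref{lem:advice} to the law of $F$ given $(\tilde A,E,N)$. Use $\eps'=\eps\alpha\delta$ and the lists $\{y\in\Lambda_x:\tilde A_y=z\}$, with empty lists outside $\X'$. This yields sketches $(h_z,C_z)$. Let the advice $U$ consist of $N$ and both sketches. Put $a'=\E[Z\mid\mathcal G,U]$ and $T_z=\{x'\in C_z:\tilde A_{h_z(x')}=z\}$. Since $\eps'n/n'\le\eps\alpha\le\eps p_z$, the guarantees of that lemma give
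\[
\Pr[\Lst,\ Z=z,\ x\notin T_z]\le3\eps p_z,\qquad\Pr[x\in T_z,\ Z\ne z]\le\eps p_z .
\]
The event $x\in T_z$ is determined by $(\mathcal G,U)$, so the second probability equals $\E[|z-a'|\one_{x\in T_z}]$. Therefore $\E[|z-a'|\one_{\Lst,Z=z}]\le4\eps p_z$.

\emph{Step 2: the advice is not needed.} Given $(\mathcal G,U)$, the bit $W'_x$ has mean $s'(1-(1-\delta)a'-\delta\alpha)$. Given $\mathcal G$, its mean is the same with $a$ in place of $a'$. For $w,w'\le s'$ we have $\kl(w'\|w)\ge(\sqrt{w'}-\sqrt w)^2\ge(w'-w)^2/(4s')$. The position of $x$ in the ordering is uniform, so the chain rule gives
\[
\frac{s'}{16}\,\E(a-a')^2\le I(U;W'_x\mid\mathcal G)\le\frac{H(U\mid\tilde A,E)}{n'}\le\frac{H(N)+O\bigl(d\eps^{-2}\ln\frac1{\alpha\delta}\bigr)}{n'} .
\]
By hypothesis, $\E(a-a')^2\le\alpha\eps^2$. Cauchy--Schwarz gives $\E[|a-a'|\one_{Z=z}]\le\eps p_z$, and so $\E[|z-a|\one_{\Lst,Z=z}]\le5\eps p_z$.

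Let $V$ consist of $F$, $N$, and all of $\mathcal G$ except the bit $Z$. Then $Z$ is independent of $V$, and by blindness $V$ determines $\Lst$. Let $\nu_z$ be the posterior of $F$ given $\mathcal G$ when this bit is set to $z$, and let $a_z=\nu_z\{g:\tilde A_{g(x)}=1\}$ be the resulting value of $a$. These are functions of $V$. The previous bound and $p\,\E a_0\le\E a=\alpha$ give
\begin{equation}\label{eq:three}
\E[a_0\one_\Lst]\le5\eps,\qquad\E[(1-a_1)\one_\Lst]\le5\eps,\qquad\E a_0\le2\alpha .
\end{equation}

\emph{Step 3: flipping one bit.} Let $y=F(x)$ and $\kappa=1/(\alpha\delta)$. The unnormalized posterior weight of $g$ is $\pi(g)$ times the likelihood of the observations given $(g,\tilde A)$. Changing $\tilde A_y$ from $0$ to $1$ multiplies the conditional probability of each value of $A_y$ by a factor in $[\delta/2,\kappa]$. So it multiplies every weight by a factor in this interval. If $g(x)=y$ the factor is $1$, because under $g$ none of the observations in $\mathcal G$ involves $A_y$.

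Let $w=\nu_0\{g:g(x)\ne y,\ \tilde A_{g(x)}=0\}$. Then $\nu_0\{g(x)\ne y\}=a_0+w$, and the bounds on the factors give
\[
\nu_1\{g(x)\ne y\}\le\kappa(a_0+w),\qquad1-a_1\ge\frac{\delta w/2}{1+\kappa a_0}.
\]
By the second inequality, Cauchy--Schwarz and \eqref{eq:three},
\[
\E[w\one_\Lst]\le\E[\sqrt w\,\one_\Lst]\le\sqrt{(2/\delta)\cdot5\eps\cdot(1+2/\delta)}=O(\sqrt\eps/\delta).
\]
By the first, $\Pr[G(x)\ne F(x),\ \Lst]\le(p+\alpha\kappa)\,\E[(a_0+w)\one_\Lst]=O(\sqrt\eps/\delta^2)=O(\sqrt\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $1/\theta$ be a sufficiently large integer, and set $r=\theta^{-2}$ and $\delta=\theta^6$. Assume that
\[
Q\defeq\alpha\min(m,n)\ge\theta^{-130}d\ln(2/\alpha).
\]
It suffices to prove both bounds with $O(\theta)$ in place of $\eta$. By \eqref{eq:iota}, $\beta=\Omega(Q)$. Let $t=m/(pn)$. By concavity, the independent model at time $(1+O(\theta))t$ has $n\iota=(1+O(\theta))\beta$. In such a model, Lemmas \ref{lem:upper}(a) and \ref{lem:hybrid} apply with error terms $O(\theta^2\beta)$.

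\emph{Lower bound.} Work at time $(1+\theta)t$. By \eqref{eq:poisson}, this model has a deterministic learner with expected error at most $\OPT+O(\theta)$. For $k=\lceil\theta\beta\rceil$, the two lemmas and $J(0,n,k)\ge J(2,n,k)$ give
\[
J(0,n,k)-J(0,n,0)\ge\Phi(n\iota+k\ln2)-\Phi(n\iota)-O(\theta^2\beta)\ge k\ln2\,\bigl(D(n\iota+k\ln2)-O(\theta)\bigr).
\]
Lemma \ref{lem:upper}(c) with $\eps=\theta$ yields $\OPT\ge D((1+O(\theta))\beta)-O(\theta)$.

\emph{Upper bound: good lists exist.} Work at time $(1-4\theta)t$. Let $j=n-\lceil\theta n\rceil$ and $j_0=j-\lceil\theta n\rceil$. By Lemmas \ref{lem:list}, \ref{lem:upper}(a) and \ref{lem:hybrid},
\[
(j-j_0)\,\iota\,\bigl(e(1,j,0)-3\sqrt{2\delta}\bigr)\le J(2,j,0)-J(2,j_0,0)\le\Phi(j\iota)-\Phi(j_0\iota)+O(\theta^2\beta).
\]
Hence $e(1,j,0)\le D(j_0\iota)+O(\theta)$, where $j_0\iota=(1-O(\theta))\beta$.

\emph{An idealized experiment.} Let $\X_1=\{u_1,\dots,u_{j-1}\}$ and $\X'=\X\setminus\X_1$. Let $K_1$ be the number of sensible texts in $\X_1$. Let $E$ be a sequence of $m_1=\lfloor(1-3\theta)m|\X_1|/n\rfloor$ iid uniform draws from these texts, blank if $K_1=0$. Draw $N_1\sim\mathrm{Poisson}((1-4\theta)tK_1)$, and let $N$ count the distinct texts among the first $\min(N_1,m_1)$ entries of $E$.

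As in \eqref{eq:poisson}, $N_1\le m_1$ with probability $1-O(\theta)$. On this event, the first $N$ distinct texts of $E$ are the heard texts of the independent model on $\X_1$. So $(\tilde A,E,N)$ and the ordering determine blind lists $\Lambda_x$ that miss with probability at most $e(1,j,0)+O(\theta)$ for uniform $x\in\X'$.

Let $t'=\theta^2\min(m,n)/(pn)$ and $s'=1-e^{-t'}$. Then $\delta^{10}\alpha s'n'=\Omega(\theta^{63}Q)$, while
\[
H(N)\le\ln(1+\min(m,n))\le\ln(1/\alpha)+\sqrt Q .
\]
So Lemma \ref{lem:collapse} applies for each fixed ordering. It shows that posterior sampling from $(\tilde A,E,W')$ errs at a uniform $x\in\X'$ with probability at most $e(1,j,0)+O(\theta)$.

\emph{Simulation from the real data.} We produce this experiment from $A$ and the $m$ samples, so that its joint law with $F$ is correct up to $O(\theta)$ in total variation. First draw the ordering and $\tilde A$. By Chebyshev's inequality, with probability $1-O(\theta)$ at least $m_1$ of the first $\lfloor(1-\theta)m\rfloor$ samples lie in $\X_1$. The first $m_1$ of those serve as $E$.

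For $W'$, take a $\mathrm{Poisson}(t'pn)$ number of the remaining samples and record which texts of $\X'$ appear. By Markov's inequality there are enough samples with probability at least $1-\theta$. A $\mathrm{Poisson}(t'K)$ number would give exactly the right law. By Pinsker's inequality, the two Poisson laws are within $t'|K-pn|/\sqrt{t'pn}$ in total variation, and this has mean at most $\sqrt{t'}=O(\theta)$.

Finally, a uniform $x\in\X'$ is uniform in $\X$ and independent of $F$ and the real data. By \eqref{eq:brier}, the real posterior sample satisfies
\[
\E\dist(F,G)\le e(1,j,0)+O(\theta)\le D\bigl((1-O(\theta))\beta\bigr)+O(\theta).
\]
Equation \eqref{eq:errdist} converts this into the bound on $\E\err(G)$.
\end{proof}

\section{Proofs for the Examples}\label{ap:examples}

\begin{proof}[Proof of Corollary \ref{cor:words}]
If two dictionaries agree exactly on the words in $\U$, their translators agree exactly on the sentences over $\U$, so their distance is $\out(\U)$. There are thus at most $2^v$ agreement sets, and $d\le v$.

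A random dictionary agrees with a given one on all of $\U$ with probability $(v'-|\U|)!/v'!$. This lies between $v'^{-|\U|}$ and $e^vv'^{-|\U|}$. Let $\Psi(b)=\min_\U\bigl(|\U|\ln v'+b\out(\U)\bigr)$. Keeping only the best $\U$ gives $\Phi(b)\le\Psi(b)$, and summing over all $\U$ gives $\Phi(b)\ge\Psi(b)-2v$.

Both functions are concave, and $\out(\U_b)$ is a supergradient of $\Psi$ at $b$. So for $0\le b<b'$,
\[
D(b)\ge\out(\U_{b'})-\frac{2v}{b'-b},\qquad D(b')\le\out(\U_b)+\frac{2v}{b'-b}.
\]
Apply Theorem \ref{thm:main} with $\eta/2$ and take $b'-b=\eta\beta/2$. For large $C$, the hypothesis gives $4v/(\eta\beta)\le\eta/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:silence}]
Distinct translators are at distance $1$. So $d=1$ and
\[
D(b)=\frac{(|\Theta|-1)e^{-b}}{1+(|\Theta|-1)e^{-b}} .
\]
Since $\beta/n\to H_2(\alpha)$, Theorem \ref{thm:main} gives the claims about $\OPT$.

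Given $F$ and the bits of $A$ on $F(\X)$ and the samples, the wrong translators tie with $F$ independently, each with probability at least $p^K$. Here $K/n\to p$ in probability. If $c>p\lambda$, the number of tied translators therefore tends to infinity in probability. By symmetry, $F$ is uniform in the tied set given that set. So any rule that looks only at the tied set picks $F$ with probability $o(1)$.
\end{proof}

\section{Related work}\label{ap:related}

\paragraph{Unsupervised translation and decipherment.} The model and the MLE are due to \cite{GGKP}. Their Theorems 3.4 and 3.5 bound the worst case over families of a given size, up to constant factors. They remain the relevant results for very small errors. Their hard family has $d$ about $\log_2|\Theta|$, so it does not conflict with Proposition \ref{prop:silence}. The ratio of key entropy to redundancy is Shannon's unicity distance \cite{Sha,Hel}, derived for random ciphers whose keys behave independently. Our formula reduces to that ratio for translators with disjoint images. It extends the ratio to partial recovery with overlapping keys.

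\paragraph{Learning curves.} Weighting hypotheses by their distance from the truth is the annealed, or high-temperature, approximation of statistical mechanics \cite{SST}. Haussler, Kearns, Seung and Tishby \cite{HKST} turned it into rigorous upper bounds. Haussler and Opper \cite{HO} bound mutual information between two expressions of the same form as $\Phi$, one using KL divergence and one using Hellinger distance. Zadik \cite{Zad} relates Bayes error to rate--distortion, up to constants, for arbitrary priors in Gaussian noise. The form of $\Phi$ is thus classical. Our contribution is that it is exact here, with the explicit scale $\beta$.

\paragraph{Planted structures and graph matching.} Mossel et al.\ \cite{MNSSZ} and Lee et al.\ \cite{LPRZ} connect the recovery of planted subgraphs to first-moment thresholds. The latter obtain the exact error curve for a uniformly random copy of any weakly dense graph. Wu, Xu and Yu \cite{WXY} prove an all-or-nothing transition for matching dense correlated graphs. Our example with all sentences of length two is an analogue of their result. Du \cite{Du} determines the recoverable fraction for sparser graphs, outside countably many parameter values. The minimization in Corollary \ref{cor:words} is of the same type as the densest-subgraph problems in \cite{LPRZ,Du}.

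\paragraph{Techniques.} Reading an error off the slope of a mutual information follows \cite{GSV}. Interpolating towards a simpler channel, and averaging over a small amount of side information, are established methods in Bayesian inference \cite{BM,Mon}. The use of Bessel's inequality in Lemma \ref{lem:list} is a discrete form of the reverse Poincar\'e inequality \cite{BGL}. Passing through short lists when labels are unbounded is an idea from multiclass learning \cite{BCDMY}.

\section{Future Work}\label{ap:future}

\begin{enumerate}
\item What is the right dependence on $\eta$ in Theorem \ref{thm:main}, and is the factor $\ln(2/\alpha)$ needed?
\item Is there a version of the formula with multiplicative precision when $D(\beta)$ is very small?
\item Learning from silence uses knowledge of $\X$, the set of texts that could have been said. How much of the gain in Proposition \ref{prop:silence} remains when $\X$ must be learned as well?
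\end{enumerate}

\end{document}
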